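# LEARNING IS ALREADY A TEST: A SHORT PROOF OF THE SAME-POOL RESOLUTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gate chooses between a baseline and a proposed selector on one pool of LLM outputs. The resolution theorem of *Coverage Is Not Conversion* gives matching sample-size bounds for learning such a gate and validating it. Its proof uses uniform concentration, a constant-weight packing, Fano's inequality and a separate testing bound. We prove the whole theorem from one tail inequality and one application of Cauchy–Schwarz, both derived in full. Pairing the cells turns any successful learner into a test with an exponentially small level. The learning and validation lower bounds then become the same calculation. The argument also halves the discovery error term, doubles the admissible signal range and gives explicit lower-bound constants. The audit's loss decomposition and sharp confidence criteria are proved as well.

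## 1 INTRODUCTION

A useful gate can be expensive to find. Suppose two selectors differ in success on 10% of prompts, and the best gate on 200 public cells gains one percentage point. In the worst case, validating that gate at level .05 and power .8 takes more than 630 labeled pools. Learning a gate that recovers 90% of its gain, even half the time, takes more than 6,400. Both figures follow from Theorem 1 below.

Anonymous (2026) establishes the orders of these two costs in its Proposition 6. We take this as that paper's main theorem. It is the result the paper itself calls a theorem (its Appendix A.5), and it combines the loss decomposition with finite-sample guarantees. The two costs receive separate lower-bound arguments there. This suggests a question: *does the learning bound need anything beyond the validation bound?*

It needs only the tail inequality already used for the upper bound. Hide a fair sign in each pair of cells. A good learner's output agrees with most of the signs. When the data are pure noise, such agreement is exponentially unlikely. The learner therefore distinguishes signal from noise at an exponentially small level, and it needs as much data as any test at that level.

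**Contributions.** We give a self-contained proof of the full theorem with no packing, decoding step, entropy or data-processing theorem. Because the source's abstract emphasizes its decomposition and sharp criteria (its Propositions 1–3), we prove those too. One identity replaces their separate accounting arguments. The confidence-set step was already elementary, and we claim no improvement in it.

**Relation to prior work.** The framework, the theorem and the hard distributions are due to Anonymous (2026), building on Hu (2026) and Shihab et al. (2026). We know of no other proof of the theorem. Balachandran (2026) proves a closely related lower bound for validating one fixed pair of models.

The ideas we combine are classical. Polyanskiy et al. (2010) treat a decoder as a test against noise, and Venkataramanan & Johnson (2018) use this view to replace Fano's inequality on packing sets. Duchi & Wainwright (2013) avoid packings by bounding the chance of a good guess. Closest in method are Chen et al. (2016) and Gerchinovitz et al. (2020). Our Lemma 2 is a $\chi^2$ case of their general reduction, proved directly. Lemma 1 weakens Bennett's inequality (1962) to a square-root form like Okamoto's (1959). Oppositely perturbed pairs of cells appear in Paninski (2008). The contribution is an arrangement in which these two lemmas prove every probabilistic part of the theorem.

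## 2 ACCOUNTING FOR UNCONVERTED OPPORTUNITY

### 2.1 FIX THE POOL, THE TWO ACTIONS, AND THE GATE

A row records a candidate pool, its hidden correctness vector and a public state $G$. Two fixed rules, the baseline and the proposal, retain subsets of the pool. Let $Y_B$, $Y_S$ and $H$ indicate a correct candidate in the baseline's subset, the proposal's subset and the whole pool. Put $D=Y_S-Y_B$ and

$$R=\Pr(D=1),\qquad L=\Pr(D=-1),\qquad M=\Pr(H=1,\ Y_B=Y_S=0).$$

These are the rates of *rescue*, *harm* and *missed capture*. The *opportunity* is $O=\Pr(H=1,Y_B=0)=M+R$, and the *activity* is $\nu=R+L=\mathbb E D^2$.

Every nonnegative triple with $M+R+L\le1$ occurs. Use three candidates, with the baseline retaining the first and the proposal retaining the second. Assign the correctness vectors

$$(0,0,1),\ (0,1,0),\ (1,0,0),\ (0,0,0)\quad\text{probabilities}\quad M,\ R,\ L,\ 1-M-R-L. \tag{A}$$

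Let $T$ be $G$ or a function of it. A gate $\alpha(T)\in[0,1]$ is the probability of using the proposal. Its gain is $V(\alpha)=\mathbb E[\alpha(T)D]$, and the *frontier* is $\Gamma_T=\sup_\alpha V(\alpha)$. Write $r=\Pr(D=1\mid T)$ and $l=\Pr(D=-1\mid T)$. The *overlap* is $\mathrm{ov}_T=\mathbb E\min\{r,l\}$.

### 2.2 ONE IDENTITY GIVES THE THREE LOSSES

**Proposition 1** (Decomposition and overlap)**.** *A binary gate attains $\Gamma_T$, and $R-\Gamma_T=\mathrm{ov}_T\in[0,\min\{R,L\}]$. For every gate,*

$$O-V(\alpha)=\underbrace{M}_{\text{missed capture}}+\underbrace{\mathrm{ov}_T}_{\text{information loss}}+\underbrace{\Gamma_T-V(\alpha)}_{\text{gate regret}}, \tag{B}$$

*and each term is nonnegative.*

*Proof.* Conditioning on $T$ gives
$$R-V(\alpha)=\mathbb E[(1-\alpha)r+\alpha l].$$
An average of $r$ and $l$ is at least their minimum, with equality for $\alpha=\mathbf 1\{r>l\}$. Hence $R-\Gamma_T=\mathrm{ov}_T$. The rest follows from $\mathbb Er=R$, $\mathbb El=L$ and $O=M+R$. □

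This is the usual Bayes-error calculation (Devroye et al., 1996, Chapter 2). It shows that $\Gamma_T=R$ exactly when $rl=0$ almost surely. For a coarsening $Z$ of $G$, subtraction gives $\Gamma_G-\Gamma_Z=\mathrm{ov}_Z-\mathrm{ov}_G$. This difference is nonnegative because every $Z$-gate is a $G$-gate.

### 2.3 WHAT DOES A JOINT CONFIDENCE SET DECIDE?

Fix $J$ comparisons before seeing outcomes. Each always deploys its proposal, with gain $\Delta=R-L$. Give each of the $3J$ rates an interval $[\ell,u]\subseteq[0,1]$ with miscoverage at most $\delta/(3J)$. For one comparison, let $\mathcal C$ contain the triples in these intervals whose sum is at most one. Set

$$\bar L=\min\{u_L,1-\ell_M-\ell_R\},\qquad \bar R=\min\{u_R,1-\ell_M-\ell_L\}.$$

**Proposition 2** (Sharp certificates)**.**

*(a) Information loss and gate regret sum to $L$. This is also the most that a gate seeing the outcomes can add to $\Delta$.*

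*(b) With probability at least $1-\delta$, every comparison, including one selected from the data, has $(M,R,L)\in\mathcal C$ and*
$$(M,\ \mathrm{ov}_G,\ \Gamma_G-\Delta)\in[\ell_M,u_M]\times[0,\min\{u_R,u_L\}]\times[(\ell_L-u_R)_+,u_L].$$

*(c) If $\mathcal C\ne\varnothing$, its gains fill $[\ell_R-\bar L,\ \bar R-\ell_L]$. All its triples have $R>L$ iff $\ell_R>\bar L$, and all have $M>L$ iff $\ell_M>\bar L$. A law with rates $(\ell_M,\ell_R,\bar L)$ witnesses either failure.*

*Proof.* By Proposition 1 the three losses are $(M,\mathrm{ov}_G,L-\mathrm{ov}_G)$, with $0\le\mathrm{ov}_G\le\min\{R,L\}$. The best gain of a gate seeing $D$ is $\mathbb ED_+=R=\Delta+L$. This gives (a), and a union bound gives (b).

Every triple in $\mathcal C$ has $M\ge\ell_M$, $R\ge\ell_R$ and $\ell_L\le L\le\bar L$. So $(\ell_M,\ell_R,\bar L)$ belongs to $\mathcal C$ and minimizes both $R-L$ and $M-L$. Construction (A) realizes it. Exchanging $R$ and $L$ gives the largest gain, and convexity gives the values between. □

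Appendix A covers the exact tests that accompany these certificates in the source.

## 3 TWO SAMPLE SIZES FROM TWO INEQUALITIES

### 3.1 STATE THE PROCEDURE AND ITS LIMITS

Before sampling, fix a public partition $Z$ with $B_Z$ cells, a bound $\bar\nu\in[\nu,1]$ and $\delta\in(0,1)$. Discovery and calibration use independent samples of $n$ and $N$ i.i.d. rows from the same law. With subscripts naming the two roles, define

$$x_n=B_Z\log2+\log\frac4\delta,\qquad x_N=\log\frac4\delta,\qquad e_s=\sqrt{\frac{2\bar\nu x_s}{s}}+\frac{2x_s}{3s}\quad(s=n,N).$$

Discovery selects the binary gate $\widehat\alpha$ with the largest sample gain, under a fixed tie rule. Calibration authorizes it if its sample gain $\widehat V$ there exceeds $e_N$. The final gain $\Delta^\dagger$ is $V(\widehat\alpha)$ after authorization and zero otherwise.

For the lower bounds, take $B_Z\ge2$, $0<\gamma\le\nu/2$ and $0\le m\le1-\nu$. Let $\mathcal P$ be the class of laws with $R=L=\nu/2$, $M=m$ and $\Gamma_Z=\gamma$. Learners and tests may randomize, know these parameters and see all correctness labels in their samples. Put $k=\lfloor B_Z/2\rfloor$ and $\mathrm{kl}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$.

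**Theorem 1** (Resolution; after Anonymous, 2026, Proposition 6)**.**

*(a) Guarantee. With probability at least $1-3\delta/4$,*
$$0\le\Delta^\dagger\le\Gamma_Z,\qquad O-\Delta^\dagger\le(O-R)+\mathrm{ov}_Z+e_n+2e_N.$$
*On this event, if $\Gamma_Z>e_n+2e_N$, the gate is authorized and $\Delta^\dagger\ge\Gamma_Z-e_n>0$. When $\Gamma_Z>0$, taking $s\ge50\bar\nu x_s/\Gamma_Z^2$ in both roles ensures even $\Gamma_Z>2e_n+2e_N$.*

*(b) Discovery cost. Let $p,t\in(0,1]$. Suppose that under every law in $\mathcal P$, a learner using $n$ rows returns a $Z$-gate of gain at least $t\gamma$ with probability at least $p$. Then*
$$n\ge\frac{\nu}{4\gamma^2}\Big(\frac{kt^2}{3}-2\log\frac1p\Big).$$
*If $p>1/2$, then also $n\ge\frac{\nu}{4\gamma^2}\,\mathrm{kl}(p\|\tfrac12)$.*

*(c) Calibration cost. A test receives only a gate and $N$ rows. Suppose it authorizes with probability at most $\delta$ whenever the gain is nonpositive. Suppose it authorizes with probability at least $p>\delta$ whenever the law is in $\mathcal P$ and the gate is optimal. Then*
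$$N\ge\frac{\nu}{4\gamma^2}\max\Big\{\log\frac{p^2}{\delta},\ \mathrm{kl}(p\|\delta)\Big\}.$$

### 3.2 ONE TAIL BOUND GIVES THE GUARANTEE

**Lemma 1** (Square-root tail)**.** *Let $X_1,\dots,X_s\in[-1,1]$ be independent, with $\mathbb EX_i^2\le v$ and average $\bar X$. For $\varepsilon>0$,*
$$\Pr(\bar X-\mathbb E\bar X\ge\varepsilon)\le\exp\{-2s(\sqrt{v+\varepsilon}-\sqrt v)^2\}.$$

*Proof.* The case $v=0$ is trivial. Otherwise put $w=\sqrt{1+\varepsilon/v}$ and $\lambda=\log(2w-1)$. Convexity of $1/y$ gives $\lambda=\int_1^{2w-1}dy/y\ge2(w-1)/w$.

The exponential series gives $e^{\lambda X_i}\le1+\lambda X_i+(e^\lambda-1-\lambda)X_i^2$. Taking expectations and using $1+y\le e^y$ yields $\mathbb Ee^{\lambda(X_i-\mathbb EX_i)}\le e^{v(e^\lambda-1-\lambda)}$. By Markov's inequality, the logarithm of the probability is at most
$$s\{v(e^\lambda-1)-\lambda(v+\varepsilon)\}=sv\{2(w-1)-\lambda w^2\}\le-2sv(w-1)^2.\qquad\square$$

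Since $\bar\nu+e_s\ge(\sqrt{\bar\nu}+\sqrt{x_s/(2s)})^2$, the bound for $v=\bar\nu$ and $\varepsilon=e_s$ is at most $e^{-x_s}$.

*Proof of Theorem 1(a).* Let $\alpha^*$ be an optimal binary gate. For a binary gate $\alpha$, consider $X=(\alpha(Z)-\alpha^*(Z))D$. It has mean $V(\alpha)-\Gamma_Z$, and $|X|\le|D|$ gives $\mathbb EX^2\le\bar\nu$. Discovery can select $\alpha$ only if the sample mean of $X$ is nonnegative. So each gate with $V(\alpha)\le\Gamma_Z-e_n$ is selected with probability at most $e^{-x_n}$.

Given the discovery sample, apply Lemma 1 to $\pm\widehat\alpha(Z)D$ on the calibration rows. Outside an event of probability at most $2^{B_Z}e^{-x_n}+2e^{-x_N}=3\delta/4$,
$$V(\widehat\alpha)>\Gamma_Z-e_n,\qquad|\widehat V-V(\widehat\alpha)|<e_N.$$
Authorization then gives $\Delta^\dagger>\max\{0,\Gamma_Z-e_n\}$. Refusal gives $\Delta^\dagger=0$ and $\Gamma_Z<e_n+2e_N$. This proves the authorization claim. In both cases $0\le\Delta^\dagger\le\Gamma_Z\le\Delta^\dagger+e_n+2e_N$, and (B) gives the bound on $O-\Delta^\dagger$.

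Finally, $\Gamma_Z\le R\le\bar\nu$. The stated sample sizes therefore give $e_s\le\Gamma_Z/5+\Gamma_Z/75<\Gamma_Z/4$. □

Comparing each gate directly with the optimum is the standard excess-loss device (see Massart & Nédélec, 2006). It incurs the discovery radius only once.

### 3.3 ONE SECOND MOMENT GIVES BOTH COSTS

Label $2k$ of the cells $\pm1,\dots,\pm k$. Under the noise law $Q$, the state $G=Z$ is uniform on these cells. Correctness is independent of $Z$ and follows (A) with rates $(m,\nu/2,\nu/2)$. Thus $\mathbb E_Q[D\mid Z]=0$ and $\mathbb E_Q[D^2\mid Z]=\nu$. For $\theta\in\{-1,1\}^k$, set $\theta_{-j}=-\theta_j$ and

$$\frac{dP_\theta}{dQ}=1+\frac{2\gamma}{\nu}\,\theta_ZD. \tag{C}$$

This density is nonnegative, with mean one and second moment $1+4\gamma^2/\nu$ under $Q$. It equals one when $D=0$, and $\theta_Z$ averages to zero, so $M$, $R$ and $L$ are unchanged. The gain of a gate under $P_\theta$ is

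$$V_\theta(\alpha)=2\gamma\,\mathbb E_Q[\theta_Z\alpha(Z)]=\frac\gamma k\sum_{j=1}^k\theta_j\{\alpha(j)-\alpha(-j)\}. \tag{D}$$

Its maximum is $\gamma$, so $P_\theta\in\mathcal P$.

Now draw $\theta$ from any distribution, together with an independent seed for the procedure. Let $\mathbb P$ be the joint law when $s$ rows are then drawn i.i.d. from $P_\theta$. Let $\mathbb Q$ be the joint law when they are drawn from $Q$.

**Lemma 2** (Cost of distinguishing signal from noise)**.** *If an event $A$ satisfies $\mathbb P(A)\ge p>q\ge\mathbb Q(A)$ with $q>0$, then*
$$\frac{4s\gamma^2}{\nu}\ge\max\Big\{\log\frac{p^2}{q},\ \mathrm{kl}(p\|q)\Big\}.$$

*Proof.* The density $W=d\mathbb P/d\mathbb Q$ is a product of $s$ factors (C), independent under $\mathbb Q$ given $\theta$. Hence
$$\mathbb E_{\mathbb Q}W^2=(1+4\gamma^2/\nu)^s\le e^{4s\gamma^2/\nu}.$$
Let $f=p/q$ on $A$ and $f=(1-p)/(1-q)$ elsewhere. Put $\kappa=p^2/q+(1-p)^2/(1-q)$. Because $f$ is nonnegative and larger on $A$, we have $\mathbb E_{\mathbb P}f\ge\kappa\ge\mathbb E_{\mathbb Q}f^2$. Cauchy–Schwarz gives
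$$\kappa^2\le(\mathbb E_{\mathbb Q}[Wf])^2\le\kappa\,e^{4s\gamma^2/\nu}.$$
Finally, $\kappa\ge p^2/q$, and concavity of the logarithm gives $\log\kappa\ge\mathrm{kl}(p\|q)$. □

*Proof of Theorem 1(c).* Fix $\theta$ and supply the gate $\mathbf 1\{\theta_Z=1\}$. It is optimal under $P_\theta$ and has zero gain under $Q$. Apply Lemma 2 to the authorization event, with $q=\delta$. □

*Proof of Theorem 1(b).* Draw $\theta$ uniformly. Let $\widetilde\alpha$ be the learner's output and $A=\{V_\theta(\widetilde\alpha)\ge t\gamma\}$. By assumption $\mathbb P(A)\ge p$.

Under $\mathbb Q$, the output is independent of $\theta$. Given that output, (D) makes $V_\theta(\widetilde\alpha)/\gamma$ an average of $k$ independent symmetric variables in $[-1,1]$. Symmetry gives $\mathbb Q(A)\le1/2$. Lemma 1 with $v=1$ gives $\mathbb Q(A)\le e^{-kt^2/3}$, because $\sqrt{1+t}-1\ge t/(1+\sqrt2)\ge t/\sqrt6$.

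If $p\le e^{-kt^2/3}$, the first claimed bound is negative and holds trivially. Otherwise it follows from Lemma 2 with $q=e^{-kt^2/3}$. The second follows with $q=1/2$. □

Pairing does two jobs. It keeps the positive and negative cells equal in number, which fixes $R$, $L$ and $\Gamma_Z$. It also leaves $k$ independent signs, so Lemma 1 applies where the source needs a constant-weight packing.

## 4 WHAT THE SHORTER PROOF PRESERVES AND REMOVES

### 4.1 EVERY ORIGINAL CLAIM FOLLOWS

Part (a) concerns the source's procedure with its exact threshold. The source states it with $2e_n$ in place of $e_n$ and with failure probability $\delta$. Both are weaker. The sufficient sizes have the original orders $\bar\nu\{B_Z+\log(1/\delta)\}/\Gamma_Z^2$ and $\bar\nu\log(1/\delta)/\Gamma_Z^2$.

Regret $o(\gamma)$ eventually implies gain at least $\gamma/2$. For any fixed success probability $p>0$, part (b) with $t=1/2$ gives
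$$n\ge\frac{\nu k}{96\gamma^2}\qquad\text{once }k\ge48\log(1/p).$$
This is the required $\Omega(\nu B_Z/\gamma^2)$. For $p>1/2$, the second bound covers the finitely many smaller $k$. The same proof covers them whenever $p$ exceeds the best success probability of a fixed gate against uniform $\theta$: use that probability as $q$. Some such restriction is necessary, since a random binary gate is optimal with probability at least $2^{-B_Z}$.

Part (c) with $p=1-\beta$ gives the source's $\Omega\{\nu\,\mathrm{kl}(1-\beta\|\delta)/\gamma^2\}$. It also gives $N\ge\nu\log(1/\delta)/(8\gamma^2)$ when $\delta\le p^4$. For $\bar\nu\asymp\nu$, these bounds match the leading discovery order and the calibration order. They hold for all $B_Z\ge2$ and $\gamma\le\nu/2$, whereas the source's construction takes even $B_Z\ge4$ and $\gamma\le\nu/4$.

### 4.2 WHICH STEPS DISAPPEAR?

The source invokes its packing and information inequalities without proof. Table 1 compares what each argument requires when written out.

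Table 1: Ingredients of the two complete proofs.

| Task | Anonymous (2026) | This proof |
|---|---|---|
| Identify the losses | Conditional Jensen and a separate overlap calculation | One identity |
| Bound discovery regret | Two-sided uniform deviation, then comparison | Lemma 1 on a difference |
| Show that guessing fails | Constant-weight packing and reduction to decoding | Lemma 1 again |
| Bound discovery cost | KL estimates and Fano's inequality | Lemma 2 |
| Bound calibration cost | A separate two-point bound | Lemma 2 again |

The other general routes also involve more steps here. The method of Duchi & Wainwright (2013) retains entropy and mutual information. That of Venkataramanan & Johnson (2018) retains the packing. Assouad's method (see Tsybakov, 2009) controls expected regret, so small success probabilities need a further argument. Chen et al. (2016) and Gerchinovitz et al. (2020) reach inequalities like Lemma 2 through data processing for $f$-divergences, which one use of Cauchy–Schwarz replaces above.

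## 5 DISCUSSION AND CONCLUSION

The two costs have one explanation. Each row multiplies the second moment of the likelihood ratio by $1+4\gamma^2/\nu$. Validation needs this moment to reach order $1/\delta$. Learning needs it to be exponential in the number of cells, because a good guess is that unlikely.

Most of the simplification lies in the lower bounds. The guarantee still rests on concentration and a union bound, and its constants are not optimized. The source's separate multi-action and distribution-shift results, and its experiments, are outside the theorem and are not revisited.

## AI USE STATEMENT

An AI system wrote this paper and its proofs. They have not been checked in a proof assistant.

## A EXACT TESTS FOR THE TWO ORDERINGS

The source's Proposition 3 also tests the $2J$ null hypotheses $R\le L$ and $M\le L$ with family-wise error at most $\delta$. We include the classical argument for completeness (McNemar, 1947; Holm, 1979).

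Take i.i.d. rows within each comparison. Given that the rescue and harm counts total $c>0$, the rescue count $n_R$ is $\mathrm{Bin}(c,R/(R+L))$. If $R\le L$, it is stochastically no larger than $\mathrm{Bin}(c,1/2)$. Hence $\Pr\{\mathrm{Bin}(c,1/2)\ge n_R\}$ is a valid $p$-value, equal to one when $c=0$. The same holds with misses in place of rescues.

Holm's rule sorts the $p$-values and rejects in order for as long as the $i$th is at most $\delta/(2J-i+1)$. Suppose $h\ge1$ nulls are true. The first of them has rank at most $2J-h+1$, so a false rejection requires some true null to have $p$-value at most $\delta/h$. By a union bound this has probability at most $\delta$, whatever the dependence among comparisons. □
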